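# A Short Proof of Byzantine Resilience for Federated Alternating Gradient Descent and Minimization in Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Singh, Abbasi, and Vaswani (2025), which states that Krum-AltGDmin solves federated low rank matrix completion despite Byzantine nodes. A single sampling estimate, used twice per iteration, replaces the separate analyses of the least squares error, the gradient error, and the incoherence of the two factors. Beyond elementary linear algebra, we use only the matrix Bernstein inequality. The proof also removes the theorem's heterogeneity error floor and saves a factor of the rank in the samples needed per iteration.

## 1. Introduction

In federated low rank matrix completion (LRMC), each node sees a few entries of its own block of columns, and a center coordinates recovery. Byzantine nodes may collude and send arbitrary messages. Singh, Abbasi, and Vaswani (2025), cited below as SAV, protect alternating gradient descent and minimization (AltGDmin) with a row-norm filter and the Krum rule. Their Theorem 2.2 gives linear convergence down to a floor proportional to the heterogeneity of the blocks. We reprove it for the same algorithm.

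**Related Work.** The only earlier proof we know is that of SAV. It combines eight lemmas of its own with five from the attack-free analysis of Abbasi and Vaswani (2024). Vaswani (2024) simplified the analysis of AltGDmin for Gaussian column-wise sensing, where the left factor need not be incoherent. We keep the contraction identity of these works, and the row recursion of Abbasi and Vaswani. Initialization by row clipping comes from Yi et al. (2016).

Our sampling estimate is the tangent space isometry of Candès and Recht (2009), written for non-orthonormal factors and proved as in Recht (2011). Deducing a least squares bound from such an isometry is standard in sketching (Sarlós, 2006). Our Krum lemma is the counting argument of Blanchard et al. (2017), in a deterministic form also given by Sharma et al. (2026, Section 4.1).

Heterogeneity that vanishes at the optimum is known to permit exact convergence (Karimireddy et al., 2022; Allouah et al., 2023). Toso et al. (2026) exploit this for shared representations with client-specific heads.

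**Contributions and Novelty.** Two observations shorten the proof.

1. **One estimate controls a node's whole computation.** The residual $UB-U^*B^*$, its single columns, and its single rows all lie in linear spaces fixed before the relevant samples are drawn. One isometry lemma therefore does the work of Lemmas 4.2, 4.3, 4.5 and 4.6 of Abbasi and Vaswani.
2. **All good gradients are near one explicit direction orthogonal to the iterate.** Their distance to it is a small multiple of the current error, heterogeneity included. So the error recursion has no additive term, and orthogonality controls the QR step. This replaces Lemmas 3.6, 3.7 and 3.12 of SAV.

In all we need four lemmas, each proved here.

## 2. Secure Federated LRMC

**Problem Setting.** Let $X^*=[X_1^*,\dots,X_L^*]$. Each block $X_\ell^*=U^*B_\ell^*$ is $n\times\tilde q$ with rank $r<\tilde q$, and $U^*\in\mathbb R^{n\times r}$ has orthonormal columns. Node $\ell$ observes each entry of $X_\ell^*$ independently with probability $p_{tot}$. At most $L_{byz}$ nodes are Byzantine. The others are called good.

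**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $u^j$ for row $j$ of $U$, $b_k$ for column $k$ of $B$, and $\|U\|_{2,\infty}=\max_j\|u^j\|$. The matrix $M_\Omega$ agrees with $M$ on $\Omega$ and is zero elsewhere, and $M^\dagger$ is the pseudo-inverse. Put

$$\sigma^*_{\max}=\max_\ell\|X_\ell^*\|,\quad \tilde\kappa=\frac{\sigma^*_{\max}}{\min_\ell\sigma_r(X_\ell^*)},\quad N=\max(n,\tilde q),\quad P_\perp=I-U^*U^{*\top}.$$

For an $n\times r$ matrix $U$ of rank $r$, let $\delta(U)=\|(I-UU^\dagger)U^*\|_F$. For orthonormal $U$ this is the subspace distance of SAV:

$$\delta(U)=SD_F(U^*,U)=\|P_\perp U\|_F=\|UU^\top-U^*U^{*\top}\|_F/\sqrt2. \tag{1}$$

Let $QR(M)$ be the orthonormal factor of a full-rank $n\times r$ matrix $M$. The triangular factor has the same singular values as $M$, so

$$\frac{\|P_\perp M\|_F}{\|M\|}\le\delta(M)=\delta(QR(M))\le\frac{\|P_\perp M\|_F}{\sigma_r(M)},\qquad \|QR(M)\|_{2,\infty}\le\frac{\|M\|_{2,\infty}}{\sigma_r(M)}. \tag{2}$$

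**Definition 2.1 (Krum).** Let $m=L-L_{byz}-2$, which must be positive for the rule to be defined. Score each input matrix by the sum of its squared Frobenius distances to the $m$ nearest other inputs. Krum returns an index $Kr$ of least score.

**Assumptions.** These are the three assumptions of SAV.

1. $L_{byz}<0.4L$.
2. For some $\mu\ge1$, we have $\|U^*\|_{2,\infty}\le\nu:=\mu\sqrt{r/n}$, and each column of each $B_\ell^*$ has norm at most $\mu\sqrt{r/\tilde q}\,\|X_\ell^*\|$.
3. $\|B_\ell^*-B_{\ell'}^*\|_F\le G_B\sigma^*_{\max}$ for all $\ell,\ell'$.

### 2.1. Krum-AltGDmin

**Sample splitting.** As in Abbasi and Vaswani (2024), each node uses $2T+1$ batches. These are independent Bernoulli($p$) index sets with $p=p_{tot}/(2T+1)$; Appendix C gives a construction.

A batch is *fresh*: it is independent of all messages sent before its use. Thus Byzantine messages may depend on $X^*$, on all current and past batches, and on the good nodes' messages, but not on future batches. The proof in SAV uses the same independence, since it takes expectations with $U_{t-1}$ and $B_\ell$ held fixed.

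**Algorithm 1 (SAV).**

*Initialization.*

1. Node $\ell$ computes the top $r$ left singular vectors $V$ of $(X_\ell^*)_\Omega$ for a fresh batch $\Omega$. It scales each row of norm above $\nu$ down to norm $\nu$, obtaining $\Pi(V)$, and sends $U_{0\ell}=QR(\Pi(V))$.
2. The center keeps the indices with $\|U_{0\ell}\|_{2,\infty}\le1.5\nu$, applies Krum to their matrices $U_{0\ell}U_{0\ell}^\top$, and broadcasts $U_0=U_{0,Kr}$.

*Iteration $t=1,\dots,T$, with $U=U_{t-1}$.*

3. Node $\ell$ takes fresh batches $\Omega,\Omega'$. It finds $B_\ell$ minimizing $\|(UB-X_\ell^*)_\Omega\|_F$, which defines its estimate $X_{t,\ell}=UB_\ell$. It sends $\nabla_\ell=2(UB_\ell-X_\ell^*)_{\Omega'}B_\ell^\top$.
4. The center keeps the set $\mathcal I_t$ of indices satisfying
$$\|(U-\eta\nabla_\ell)^j\|\le(1-0.4/\tilde\kappa^2)\|u^j\|+1.4\nu\quad\text{for all }j.$$
It applies Krum to their gradients and broadcasts $U_t=QR(U-\eta\nabla_{Kr})$.

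**Guarantee for Krum-AltGDmin.** Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 2.2.** *Let Assumptions 1–3 hold with $G_B\le1/(400\tilde\kappa^2)$. Let $0<\epsilon<1$ and $0<\gamma\le1$. Run Algorithm 1 with $\eta=0.5\gamma/(p\sigma_{\max}^{*2})$ and $T\ge(2/\gamma)\tilde\kappa^2\log(1/\epsilon)$. If*

$$\min(n,\tilde q)\,p\ge C\mu^2r\,(\tilde\kappa^8+\tilde\kappa^2r)\log N, \tag{3}$$

*then with probability at least $1-(T+1)LN^{-10}$,*

$$SD_F(U^*,U_T)\le\epsilon,\qquad \|X_{T,\ell}-X_\ell^*\|_F\le\epsilon\sigma^*_{\max}\ \text{ for all good }\ell,$$

$$\Big(\sum_{\ell\text{ good}}\|X_{T,\ell}-X_\ell^*\|_F^2\Big)^{1/2}\le\epsilon\|X^*\|.$$

**Remark 2.3 (This contains Theorem 2.2 of SAV).** SAV take $T=C\tilde\kappa^2\log(1/\epsilon)$ and assume

$$n\tilde q\,p_{tot}\ge C\tilde\kappa^{10}\mu^2\tilde q\,r^2\log\tilde q\,\log(1/\epsilon).$$

For $n\le\tilde q$, dividing by $\tilde q(2T+1)$ gives (3). If their rate is meant per batch, (3) holds all the more. Our failure probability is no larger than theirs, and $\epsilon$ replaces their bound $\max(\epsilon,14C_1\tilde\kappa^2G_B)$.

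Their printed statement needs three qualifications, whatever the proof (Appendix C):

- Its sample condition presumes $n\le\tilde q$, the standing convention of the paper whose lemmas it imports. Condition (3) covers every shape.
- Its value of $T$ presumes that $\gamma$ is a constant. We cover every positive step size it allows, with the dependence of $T$ explicit.
- Its matrix bound can concern only good nodes, and the right side $\epsilon\sigma_1^{*2}$ should have degree one in $\sigma_1^*=\|X^*\|$.

The stated costs follow by counting. Per iteration, a node sends $nr$ numbers and performs $O((n+|\Omega|+|\Omega'|)r^2)$ operations. The center performs $O(nrL^2+nr^2)$.

## 3. Proof of Theorem 2.2

Rescaling $X^*$ does not change the iterates $U_t$, so assume $\sigma^*_{\max}=1$. Then $2\eta p=\gamma$. Set

$$h=\tilde\kappa^{-2},\qquad\theta=h/400,\qquad\alpha=(3.5+\gamma)\nu/h,\qquad\omega=\mu\sqrt{r/\min(n,\tilde q)}.$$

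Each $B_\ell^*$ has singular values in $[\sqrt h,1]$. Rows of $U^*$ and columns of $B_\ell^*$ have norm at most $\omega$. Fix $\ell_1$ with $\|B_{\ell_1}^*\|=1$ and put $S=B_{\ell_1}^*B_{\ell_1}^{*\top}$. Assumption 3 is used only through

$$\|B_\ell^*B_\ell^{*\top}-S\|\le2G_B\le2\theta. \tag{4}$$

If a matrix $M$ with $r$ rows has its $r$ singular values in $[0.95\sqrt h,1.04]$, then the eigenvalues of $I-\gamma MM^\top$ lie in $[-0.1,\,1-0.9\gamma h]$. Hence

$$\|I-\gamma MM^\top\|\le1-0.9\gamma h. \tag{5}$$

Call $U$ *admissible* if

$$\|U^\top U-I\|\le0.01,\qquad\delta(U)\le0.1,\qquad\|U\|_{2,\infty}\le\alpha.$$

The first condition has slack because $U_0$ may be a non-orthonormal Byzantine message. For admissible $U$, put $K=U^\dagger U^*$ and write

$$U^*=UK+W,\qquad U^\top W=0,\qquad\|W\|_F=\delta(U). \tag{6}$$

The singular values of $U$ lie in $[0.99,1.01]$. So do those of $K$, since $K^\top U^\top UK=I-W^\top W$.

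**Claim 3.1.** *With probability at least $1-(2T+1)LN^{-11}$, for all $t\le T$:*

1. *$U_t$ is admissible and $\delta(U_t)\le0.1(1-\gamma h/2)^t$;*
2. *if $t\ge1$, then $\|X_{t,\ell}-X_\ell^*\|_F\le2\delta(U_{t-1})$ for all good $\ell$.*

The claim implies the theorem. Its probability bound suffices because $N\ge2$. The choice of $T$ gives $\delta(U_T)\le0.1\epsilon$ and $\delta(U_{T-1})\le0.2\epsilon$, so each good block has error at most $0.4\epsilon$. The summed bound follows because (4) gives $\|X^*\|^2=\|\sum_\ell B_\ell^*B_\ell^{*\top}\|\ge(1-2\theta)L$.

### 3.1. Proving Claim 3.1

The induction uses three lemmas.

**Lemma 3.2 (Initialization).** *With probability at least $1-LN^{-11}$, the matrix $U_0$ is admissible, $\delta(U_0)\le0.01$, and $\|U_0\|_{2,\infty}\le1.5\nu$.*

**Lemma 3.3 (A good node).** *Let $U=U_{t-1}$ be admissible, let $\delta=\delta(U)$, and let $\ell$ be good. Given the past, with probability at least $1-2N^{-11}$:*

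1. *$\|X_{t,\ell}-X_\ell^*\|_F\le2\delta$;*
2. *$\ell\in\mathcal I_t$;*
3. *$\|\eta\nabla_\ell+\gamma WSK^\top\|_F\le7\gamma\theta\delta$.*

**Lemma 3.4 (Krum).** *Suppose the inputs $Z_\ell$ to Krum include those of all good nodes, and $\|Z_\ell-Z\|_F\le\rho$ for every good $\ell$. Then $\|Z_{Kr}-Z\|_F\le5\rho$.*

*Proof of Claim 3.1.* Lemma 3.2 is the case $t=0$. Suppose the assertions hold up to $t-1$. Except with conditional probability $2LN^{-11}$, the conclusions of Lemma 3.3 hold at all good nodes. This gives item 2 of the claim.

Compare the actual update $\tilde U=U-\eta\nabla_{Kr}$ with $\bar U=U+\gamma WSK^\top$. By Lemmas 3.3 and 3.4,

$$\|\tilde U-\bar U\|_F\le35\gamma\theta\delta\le0.1\gamma h\delta.$$

By (6), $U^\top W=0$ and $P_\perp W=-P_\perp UK$. Therefore

$$\bar U^\top\bar U\succeq U^\top U,\qquad P_\perp\bar U=P_\perp U\,(I-\gamma KSK^\top).$$

Using (2), and (5) with $M=KB_{\ell_1}^*$, we obtain

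$$\sigma_r(\tilde U)\ge\sigma_r(U)-0.01\gamma h,\qquad\|P_\perp\tilde U\|_F\le\big((1-0.9\gamma h)\|U\|+0.1\gamma h\big)\delta. \tag{7}$$

For $t\ge2$, the matrix $U$ is orthonormal, so (2) and (7) give

$$\delta(U_t)\le\frac{1-0.8\gamma h}{1-0.01\gamma h}\,\delta\le(1-\gamma h/2)\,\delta.$$

Since $Kr$ passed the filter and $h\alpha\le4.5\nu$, they also give

$$\|U_t\|_{2,\infty}\le\frac{(1-0.4h)\alpha+1.4\nu}{1-0.01\gamma h}=\frac{\alpha-0.4\gamma\nu}{1-0.01\gamma h}\le\alpha.$$

For $t=1$, use the slack in Lemma 3.2. Here (7) gives $\sigma_r(\tilde U)\ge0.98$. Thus $\delta(U_1)\le0.0111/0.98<0.1(1-\gamma h/2)$ and $\|U_1\|_{2,\infty}\le(1.5+1.4)\nu/0.98<\alpha$.

Summing the failure probabilities completes the induction. ∎

Lemma 3.4 is proved in Appendix B. All probability in Lemmas 3.2 and 3.3 comes from the next lemma, which Appendix A derives from matrix Bernstein.

**Lemma 3.5 (Sampling).** *For a batch $\Omega$, let $\Delta(M)=M_\Omega/p-M$. Under (3), each of the following holds with probability at least $1-N^{-11}$.*

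1. *For a given $\ell$, $\|\Delta(X_\ell^*)\|\le\tau_0:=10^{-4}\sqrt{h/r}$.*
2. *Fix $F\in\mathbb R^{n\times d}$ and $H\in\mathbb R^{d'\times\tilde q}$ with $d,d'\le2r$ and $\|F\|,\|H\|\le2$. Suppose the rows of $F$ and columns of $H$ have norm at most $6\omega/h$. Then, simultaneously for all $Z,Z'$, the matrix $M=FZ+Z'H$ satisfies*
$$\max\big(\|F^\top\Delta(M)\|_F,\ \|\Delta(M)H^\top\|_F\big)\le\theta\big(\|Z\|_F+\|Z'\|_F\big).$$

### 3.2. Proof of the Initialization Lemma

Assume item 1 of Lemma 3.5 at every good node. Fix one, and put $Y=(X_\ell^*)_\Omega/p$. Weyl's inequality gives $\|(I-VV^\top)Y\|=\sigma_{r+1}(Y)\le\tau_0$. Hence $\|(I-VV^\top)U^*B_\ell^*\|\le2\tau_0$, and

$$s:=\delta(V)\le2\tau_0\sqrt{r/h}=2\cdot10^{-4}.$$

Among matrices with row norms at most $\nu$, the matrix $\Pi(V)$ is nearest to $V$ in Frobenius norm. One such matrix is $U^*U^{*\top}V$, at distance $s$. So $\|\Pi(V)-V\|_F\le s$, and (2) yields

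$$\delta(U_{0\ell})\le\frac{2s}{1-s},\qquad\|U_{0\ell}\|_{2,\infty}\le\frac{\nu}{1-s}\le1.5\nu.$$

Thus every good node passes the filter. By (1), its projector is within $10^{-3}$ of $U^*U^{*\top}$. Lemma 3.4 now shows that $J=U^*U^{*\top}-U_0U_0^\top$ has $\|J\|_F\le0.01$.

Weyl's inequality gives $\|U_0^\top U_0-I\|\le0.01$. Also $\delta(U_0)=\|(I-U_0U_0^\dagger)JU^*\|_F\le0.01$. The filter enforces the row bound. ∎

### 3.3. Proof of Lemma 3.3

Drop the index $\ell$. Let $\Delta,\Delta'$ correspond to $\Omega,\Omega'$. These operators act entrywise, so they commute with zeroing all but one row or column. With $E=B-KB^*$, the residual has the two forms

$$R=UB-U^*B^*=UE-WB^*. \tag{8}$$

We use the first for single rows and columns, and the second for the whole matrix.

**Least squares.** The normal equations are $U^\top(R+\Delta(R))=0$. Since $U^\top W=0$, they read

$$U^\top UE=-U^\top\Delta(R).$$

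Apply item 2 of Lemma 3.5 to $\Omega$, with $F=[U,\ U^*]$ and $H=B^*$. Its hypotheses hold since $\alpha+\nu\le6\omega/h$. The lemma is uniform in $Z,Z'$, so these may depend on $\Omega$. Taking $M=R$, and then $M=(Ub_k-U^*b_k^*)e_k^\top$, gives

$$0.99\|E\|_F\le\theta(\|E\|_F+\delta),\qquad0.99\|b_k-Kb_k^*\|\le\theta(\|b_k\|+\|b_k^*\|).$$

Rearranging,

$$\|E\|_F\le2\theta\delta,\qquad\|b_k\|\le2\|b_k^*\|\le2\omega. \tag{9}$$

Item 1 follows from (8) and (9). Moreover, $B=KB^*+E$ has singular values in $[0.95\sqrt h,1.04]$.

**Gradient.** With $D=\Delta'(R)B^\top$, we have $\eta\nabla=\gamma(RB^\top+D)$.

Condition on $\Omega$, which fixes $B$. Apply item 2 of Lemma 3.5 to $\Omega'$, with $F=U$ and $H=\begin{bmatrix}B\\B^*\end{bmatrix}$. The bounds just proved give its hypotheses. Taking $M=R$, and then $M=e_j(u^jB-u^{*j}B^*)$, gives

$$\|D\|_F\le\theta(\|E\|_F+\delta)\le2\theta\delta,\qquad\|e_j^\top D\|\le\theta(\|u^j\|+\nu). \tag{10}$$

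These two applications account for the failure probability. The rest is deterministic.

**Filter.** By (8),

$$U-\eta\nabla=U(I-\gamma BB^\top)+\gamma U^*B^*B^\top-\gamma D.$$

Put $x=\|u^j\|\in[0,\alpha]$. By (5) and (10), row $j$ has norm at most

$$(1-0.9\gamma h)x+1.04\gamma\nu+\gamma\theta(x+\nu)\le(1-0.8\gamma h)x+1.1\gamma\nu.$$

This bound and the threshold $(1-0.4h)x+1.4\nu$ are both affine in $x$, so it suffices to compare them at the endpoints. At $x=0$ we have $1.1\gamma\nu\le1.4\nu$. At $x=\alpha$ the bound is at most $\alpha-1.7\gamma\nu$, while the threshold is $\alpha-0.4\gamma\nu$. This proves item 2.

**Common direction.** Using $R=UE-WB^*$ and $B=KB^*+E$,

$$\frac\eta\gamma\nabla+WSK^\top=UEB^\top-WB^*E^\top-W(B^*B^{*\top}-S)K^\top+D.$$

By (4), (9), (10) and $\|W\|_F=\delta\le0.1$, the four terms have Frobenius norms at most $2.2\theta\delta$, $0.2\theta\delta$, $2.1\theta\delta$ and $2\theta\delta$. This proves item 3. ∎

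Heterogeneity enters only the third term, where it is multiplied by $W$. This is why there is no error floor.

## A. Proof of Lemma 3.5

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states the following. Let $A_i$ be finitely many independent, mean-zero $d_1\times d_2$ matrices with $\|A_i\|\le b$. Suppose $\|\sum_i\mathbb EA_iA_i^\top\|$ and $\|\sum_i\mathbb EA_i^\top A_i\|$ are at most $w$. Then, for $\tau>0$,

$$\Pr\Big(\Big\|\sum_iA_i\Big\|\ge\tau\Big)\le(d_1+d_2)\exp\Big(\frac{-\tau^2/2}{w+b\tau/3}\Big).$$

Let $\xi_{jk}$ indicate $(j,k)\in\Omega$. Take $A_{jk}=(\xi_{jk}/p-1)M_{jk}$ for fixed matrices $M_{jk}$. Suppose $v$ bounds each of

$$\max_{j,k}\|M_{jk}\|,\qquad\Big\|\sum M_{jk}M_{jk}^\top\Big\|,\qquad\Big\|\sum M_{jk}^\top M_{jk}\Big\|.$$

Then we may take $b=w=v/p$. For $\tau\le1$ and $d_1,d_2\le4N^2$, it follows that

$$p\ge Cv\tau^{-2}\log N\quad\Longrightarrow\quad\Pr\Big(\Big\|\sum(\xi_{jk}/p-1)M_{jk}\Big\|\ge\tau\Big)\le N^{-11}. \tag{11}$$

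*Item 1.* Take $M_{jk}=(X_\ell^*)_{jk}e_je_k^\top$. The entries of $X_\ell^*$ are at most $\omega^2$ in absolute value, and its rows and columns have norm at most $\omega$. So $v=\omega^2$ works. Since $v/\tau_0^2=O(\tilde\kappa^2r\omega^2)$, (3) and (11) apply.

*Item 2.* Give pairs $(Z,Z')$ the Euclidean norm. The map $\Phi(Z,Z')=FZ+Z'H$ has $\|\Phi\|^2\le8$ and adjoint $\Phi^\top(M)=(F^\top M,\,MH^\top)$. The vectors $a_{jk}=\Phi^\top(e_je_k^\top)$ have dimension at most $4N^2$ and satisfy

$$\|a_{jk}\|^2\le72\omega^2/h^2,\qquad\sum a_{jk}a_{jk}^\top=\Phi^\top\Phi\preceq8I,\qquad\Phi^\top\Delta\Phi=\sum(\xi_{jk}/p-1)a_{jk}a_{jk}^\top.$$

Take $M_{jk}=a_{jk}a_{jk}^\top$. As $M_{jk}^2=\|a_{jk}\|^2M_{jk}$, the value $v=576\omega^2/h^2$ works. Since $v/\theta^2=O(\tilde\kappa^8\omega^2)$, (3) and (11) give $\|\Phi^\top\Delta\Phi\|\le\theta$ with the required probability. Applying this operator to $(Z,Z')$ gives item 2. ∎

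## B. Proof of Lemma 3.4

A good input has at least $m$ other good inputs within distance $2\rho$. So the least score is at most $4m\rho^2$.

If $Kr$ is good, we are done. Otherwise at most $L_{byz}-1$ of its $m$ neighbors are Byzantine, and at least $m-L_{byz}+1\ge m/3$ are good. This inequality is equivalent to $2L\ge5L_{byz}+1$, which is Assumption 1. One good neighbor is therefore within $\sqrt{12}\,\rho$ of $Z_{Kr}$, and $\|Z_{Kr}-Z\|_F\le(\sqrt{12}+1)\rho\le5\rho$. ∎

## C. Sample Splitting and the Qualifications in Remark 2.3

**Independent batches.** This is a standard device; compare Hardt (2014). Put $\pi=1-(1-p)^{2T+1}\le p_{tot}$. Keep each observed entry with probability $\pi/p_{tot}$. Assign each kept entry to batches according to $2T+1$ independent Bernoulli($p$) variables, conditioned on not all being zero. The resulting batches are independent Bernoulli($p$) sets.

**Shape.** The sample condition of SAV cannot suffice for $n\gg\tilde q$. Take $X^*=u^*\mathbf 1^\top$, where $u^*$ has independent uniform entries $\pm n^{-1/2}$, and let all nodes be good. Then $r=\mu=\tilde\kappa=1$ and $G_B=0$.

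Fix $L$, $\tilde q$ and $\epsilon=1/2$, and let $n\to\infty$. The condition allows $p_{tot}=O(1/n)$, so the number $s$ of rows with an observed entry has bounded mean. The remaining signs are independent of the data. Any unit vector $u$ computed from the data therefore has $\mathbb E\langle u,u^*\rangle^2\le(\mathbb Es+1)/n\to0$, and its subspace error tends to $1$ in probability.

**Step size.** For fixed $T$ and no attack, the output tends to the initial subspace as $\eta\to0$. So $T$ must depend on $\gamma$.

**Matrix error.** A Byzantine node need not use or reveal its data, so no algorithm can guarantee $\epsilon$-recovery of its block. Also, multiplying $X^*$ by $\lambda>0$ multiplies the error by $\lambda$ and $\sigma_1^{*2}$ by $\lambda^2$. Letting $\lambda\to0$ shows that a bound $\epsilon\sigma_1^{*2}$ valid at every scale would force zero error. When $\sigma_1^*\ge1$, our bound on the good blocks implies the printed one.
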